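\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Which of two ReLU networks has the more dependent units?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Units of a finite Bayesian neural network are dependent, and simulations suggest that depth strengthens this dependence while width weakens it. We ask when one architecture has more dependent units than another at every pair of quantiles. For ReLU networks of constant width with Gaussian weights, we give a complete answer: the first network must be at least as deep, and at least as likely to have an entirely inactive layer, and these two conditions suffice. Hence no amount of width makes up for an additional layer, whereas one additional unit per layer is made up for by slightly more than doubling the depth. For arbitrary widths, we prove that removing a unit or inserting a layer increases the dependence at all quantiles. The comparisons are exact at every finite size. They rest on a ReLU analogue of the beta--gamma factorization.
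\end{abstract}

\section{Introduction}

Consider the Bayesian neural network with pre-activations and post-activations
\begin{equation}\label{eq:net}
\bg^{(\ell)}=\bW^{(\ell)\top}\bh^{(\ell-1)},\qquad \bh^{(\ell)}=\max(\bg^{(\ell)},0),
\end{equation}
where $\bh^{(0)}\neq0$ is a fixed input and layer $\ell$ has $H_\ell\ge1$ units. The weights are independent centered Gaussians with a positive variance that may depend on the layer. We call $\bH=(H_1,\dots,H_L)$, $L\ge1$, an \emph{architecture} of depth $L$, and write $[L,H]$ when all widths equal $H$. The dependence between two distinct pre-activations $g,\tilde g$ of the next layer, $L+1$, is described by
\begin{equation}\label{eq:delta}
\Delta(z_1,z_2)=\PP(g\ge z_1,\tilde g\ge z_2)-\PP(g\ge z_1)\,\PP(\tilde g\ge z_2).
\end{equation}
The network is \emph{dead} if $\bh^{(L)}=0$, and \emph{alive} otherwise. It is dead with probability
\begin{equation}\label{eq:p}
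p=1-\prod_{\ell=1}^L\bigl(1-2^{-H_\ell}\bigr).
\end{equation}

Units are independent at infinite width \citep{neal}. At finite width, \citet{vag} proved that $\Delta$ has the sign of $z_1z_2$ off the axes, and that $\Delta(0,0)=p(1-p)/4$. The effects of width and depth on the size of $\Delta$ were examined there by simulation. The joint law of the units is known to be a mixture of Meijer $G$-functions \citep{zp,noci}. Asymptotic descriptions include expansions in the inverse width \citep{yaida,no} and the limit of proportional depth and width \citep{hn}, where the relevant parameter is $L/H$. To our knowledge, no pointwise comparison of $\Delta$ between finite ReLU architectures is available.

This note determines when such a comparison holds. Section~\ref{sec:main} proves the monotonicity in width and depth and finds the exact rate at which one can be exchanged for the other. Section~\ref{sec:examples} gives examples, and Appendix~\ref{app} contains the proofs.

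\section{Dependence ordering}\label{sec:main}

Changing the architecture changes the marginal law of a unit, so we compare networks at equal quantiles. Quantities attached to a second architecture $\bH^*$ carry a star. Two nonzero thresholds $z,z^*$ are \emph{matched} if $\PP(g\ge z)=\PP(g^*\ge z^*)$. We write $\bH\preceq\bH^*$ if
\begin{equation}\label{eq:order}
|\Delta(z_1,z_2)|\le|\Delta^*(z_1^*,z_2^*)|\qquad\text{whenever $z_i$ and $z_i^*$ are matched for $i=1,2$.}
\end{equation}
We write $\bH\preceq_+\bH^*$ if the same holds when both networks are conditioned to be alive. Neither relation depends on the weight variances. The second one is the usual concordance order \citep{nelsen} between the conditional copulas of $(|g|,|\tilde g|)$.

We begin with changes of width and depth that act in the same direction.

\begin{theorem}[Monotonicity]\label{thm:mono}
If $\bH^*$ is obtained from $\bH$ by removing units and inserting layers, then $\bH\preceq\bH^*$ and $\bH\preceq_+\bH^*$.
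\end{theorem}

The two operations turn out to be of the same kind. Inserting a layer multiplies the common scale of the units by an independent random factor. Lemma~\ref{lem:factor} shows that, in distribution, so does removing a unit. Comparing the two factors gives the next result.

\begin{theorem}[One more unit, twice the depth]\label{thm:split}
If $\bH^*$ is obtained from $\bH$ by replacing one layer of width $n$ with two layers of width $n+1$, then $\bH\preceq_+\bH^*$. The factor two is optimal in the following sense. Fix $L,L^*\ge1$ and $d\ge0$. The relation
\[
[L,H]\preceq_+[L^*,H+d]
\]
holds for every $H$ if $L^*\ge2^dL$, and fails for every sufficiently large $H$ if $L^*<2^dL$.
\end{theorem}

Our main theorem reduces the family of inequalities \eqref{eq:order} to a comparison of two numbers.

\begin{theorem}[Classification]\label{thm:class}
Suppose that $\bH$ and $\bH^*$ each have constant width or, more generally, that $\max\bH\le\min\bH^*$ or $\max\bH^*\le\min\bH$. Then
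\[
\bH\preceq\bH^*\qquad\text{if and only if}\qquad L\le L^*\ \text{ and }\ p\le p^*.
\]
The two conditions are necessary for every pair of architectures.
\end{theorem}

\begin{remark}
Wherever these theorems establish an ordering, the proof covers any number $m$ of units of layer $L+1$: it orders the probabilities $\PP(|g_1|>z_1,\dots,|g_m|>z_m)$ at matched positive thresholds. See Lemma~\ref{lem:transfer}.
\end{remark}

\subsection{Corollaries}

Equation~\eqref{eq:p} turns the classification into an exchange rate.

\begin{corollary}\label{cor:rate}
Let $H<H^*$. Then $[L,H]\preceq[L^*,H^*]$ if and only if
\[
\frac{L^*}{L}\ge\frac{\log(1-2^{-H})}{\log(1-2^{-H^*})},
\]
and the right-hand side exceeds $2^{H^*-H}$. Two distinct constant-width architectures with the same ratio of depth to width are never comparable under $\preceq$.
\end{corollary}

Kendall's tau and Spearman's rho of $(g,\tilde g)$ vanish for all architectures \citep{vag}. Those of the magnitudes follow the ordering.

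\begin{corollary}\label{cor:tau}
Conditionally on the network being alive, Kendall's tau and Spearman's rho of $(|g|,|\tilde g|)$ are non-increasing in each width. They do not decrease when a layer is inserted, or when a layer of width $n$ is replaced with two layers of width $n+1$.
\end{corollary}

\section{Examples}\label{sec:examples}

\citet{vag} simulated units of layers $2,3,4$, which correspond to $L=1,2,3$ here, at widths $2,5,10$. The probabilities \eqref{eq:p} for these networks are, after rounding,
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $L=1$ & $L=2$ & $L=3$\\
\midrule
$H=2$ & $0.250$ & $0.438$ & $0.578$\\
$H=5$ & $0.031$ & $0.062$ & $0.091$\\
$H=10$ & $0.001$ & $0.002$ & $0.003$\\
\bottomrule
\end{tabular}
\end{center}
By Theorem~\ref{thm:class}, dependence increases when one moves upwards, to the right, or both, and no other pair in the table is comparable. Dominating a single layer of width $2$ takes exactly $10$ layers of width $5$, or $295$ layers of width $10$.

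Positive homogeneity of the activation is not enough for Theorem~\ref{thm:mono}. Take the leaky ReLU $\max(x,\alpha x)$ with all widths equal to one, and let $\alpha\downarrow0$. Up to a constant,
$(|g|,|\tilde g|)\eqd\alpha^{D}|N_1\cdots N_L|\,(|Z|,|\tilde Z|)$,
where $D$ is binomial$(L,\frac12)$, the other variables are standard Gaussian, and all are independent. For $L=1$, the probability that both magnitudes exceed their median tends to $\PP(D=0)=\frac12$. For $L=2$, it tends to
\[
\tfrac14+\tfrac12\,\PP\bigl(|N_1N_2|\min(|Z|,|\tilde Z|)>m\bigr)<\tfrac12,
\]
where $m$ is the median of $|N_1N_2Z|$. So for small slopes, inserting a layer lowers $|\Delta|$ at these quantiles.

The assumption on the widths in Theorem~\ref{thm:class} cannot be dropped. The architectures $\bH=(2,2)$ and $\bH^*=(1,n)$ satisfy $L=L^*$ and $p<p^*$. As $n\to\infty$, the rescaled units of $\bH^*$ converge in law to those of the architecture $(1)$. Since $(2,2)\not\preceq(1)$ by the depth condition, inequality \eqref{eq:order} fails at some quantiles, and this failure persists for $(1,n)$ when $n$ is large.

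\section{Discussion}

Among constant-width Gaussian ReLU networks, the ordering of unit dependence is decided by the depth and by the probability of being dead. The first controls joint extremes and the second controls the neighborhood of the origin. When both favor the same network, so do all quantiles in between.

\paragraph{Width-depth trade-off.}
When depth and width grow proportionally, the logarithm of the common scale is asymptotically Gaussian with variance proportional to $L/H$ \citep{hn}. At fixed quantiles, doubling the depth then offsets doubling the width. Uniformly over quantiles, it offsets only about one unit per layer. The two statements are compatible, because for wide networks the binding constraint comes from thresholds near the origin, where $\Delta$ is very small. Theorem~\ref{thm:split} shows that the exponential rate survives the removal of the atom at zero. Its proof traces the rate to layers with a single active unit.

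\paragraph{Scope.}
The results concern the prior at one input, without biases. When the widths of two architectures interleave, Theorems~\ref{thm:mono} and~\ref{thm:split} give sufficient conditions and Theorem~\ref{thm:class} gives necessary ones, but we do not have a characterization.

\begin{thebibliography}{99}\small

\bibitem[Ansari and R\"uschendorf(2021)]{ar}
Ansari, J. and R\"uschendorf, L. (2021). Sklar's theorem, copula products, and ordering results in factor models. \emph{Dependence Modeling}, 9.

\bibitem[Barlow et~al.(1963)]{bmp}
Barlow, R.~E., Marshall, A.~W., and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. \emph{Annals of Mathematical Statistics}, 34.

\bibitem[Droste and Wefelmeyer(1985)]{dw}
Droste, W. and Wefelmeyer, W. (1985). A note on strong unimodality and dispersivity. \emph{Journal of Applied Probability}, 22.

\bibitem[Hanin and Nica(2020)]{hn}
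Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. \emph{Communications in Mathematical Physics}, 376.

\bibitem[Hashorva(2010)]{hashorva}
Hashorva, E. (2010). On the residual dependence index of elliptical distributions. \emph{Statistics \& Probability Letters}, 80.

\bibitem[Lewis and Thompson(1981)]{lt}
Lewis, T. and Thompson, J.~W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{Journal of Applied Probability}, 18.

\bibitem[Neal(1996)]{neal}
Neal, R.~M. (1996). \emph{Bayesian Learning for Neural Networks}. Springer.

\bibitem[Nelsen(2006)]{nelsen}
Nelsen, R.~B. (2006). \emph{An Introduction to Copulas}. Springer, second edition.

\bibitem[Nica and Ortmann(2026)]{no}
Nica, M. and Ortmann, J. (2026). Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388.

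\bibitem[Noci et~al.(2021)]{noci}
Noci, L., Bachmann, G., Roth, K., Nowozin, S., and Hofmann, T. (2021). Precise characterization of the prior predictive distribution of deep ReLU networks. \emph{NeurIPS}.

\bibitem[Schilling et~al.(2012)]{ssv}
Schilling, R.~L., Song, R., and Vondra\v{c}ek, Z. (2012). \emph{Bernstein Functions: Theory and Applications}. De Gruyter, second edition.

\bibitem[Titchmarsh(1939)]{titchmarsh}
Titchmarsh, E.~C. (1939). \emph{The Theory of Functions}. Oxford University Press, second edition.

\bibitem[Vladimirova et~al.(2021)]{vag}
Vladimirova, M., Arbel, J., and Girard, S. (2021). Dependence between Bayesian neural network units. arXiv:2111.14397.

\bibitem[Vladimirova et~al.(2019)]{vvma}
Vladimirova, M., Verbeek, J., Mesejo, P., and Arbel, J. (2019). Understanding priors in Bayesian neural networks at the unit level. \emph{ICML}.

\bibitem[Yaida(2020)]{yaida}
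Yaida, S. (2020). Non-Gaussian processes and neural networks at finite widths. \emph{Mathematical and Scientific Machine Learning}.

\bibitem[Zavatone-Veth and Pehlevan(2021)]{zp}
Zavatone-Veth, J.~A. and Pehlevan, C. (2021). Exact marginal prior distributions of finite Bayesian neural networks. \emph{NeurIPS}.

\end{thebibliography}

\appendix

\section{Proofs of the ordering properties}\label{app}

Throughout, the factors in a product of random variables are independent, and $\varepsilon_a$ is a Bernoulli variable of mean $a$. Let $K_n$ be binomial$(n,\frac12)$ conditioned to be positive. Define $R_n>0$ by requiring that, given $K_n$, the variable $R_n^2$ is gamma with shape $K_n/2$ and rate one. Then $\sqrt2R_n$ is distributed as the norm of the positive part of a standard Gaussian vector of $\mathbb{R}^n$, conditioned to be nonzero. Conditioning on successive layers in \eqref{eq:net} gives the known representation \citep{zp,noci}
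\begin{equation}\label{eq:rep}
(g_1,\dots,g_m)\eqd c\,\varepsilon_{1-p}\,M_{\bH}\,(Z_1,\dots,Z_m),\qquad M_{\bH}=R_{H_1}\cdots R_{H_L},
\end{equation}
for the units of layer $L+1$. Here $c>0$ is a constant and the $Z_j$ are independent standard Gaussians. Conditioning on being alive removes $\varepsilon_{1-p}$.

\subsection{Comparison of scale mixtures}

Products are classically compared through the dispersive order of their logarithms, which is preserved by convolution with log-concave densities \citep{lt,dw}. The density of $\log R_n$ is not log-concave for $n\ge2$. We therefore compare variables after multiplying them by a uniform variable $U$ on $(0,1)$, and show that this weaker comparison suffices.

Call a random variable $Y\ge0$ a \emph{scale} if $a_Y=\PP(Y>0)$ is positive and $Y$ has no atom in $(0,\infty)$. For $x>0$, set
\[
\Psi_Y(x)=\PP(YU>x)=\E(1-x/Y)_+,
\]
with the conventions $x/0=\infty$ and $\Psi_Y(\infty)=0$. This function is convex and continuously differentiable, with $-\Psi_Y'(x)=\E[1/Y;Y>x]$. It decreases from $a_Y$ to $0$, strictly as long as it is positive. Let $q_Y$ be its inverse on $(0,a_Y)$. The \emph{profile} of $Y$ is the function $I_Y$ equal to $-q_Y/q_Y'$ on $(0,a_Y)$ and to zero elsewhere on $[0,1]$. Thus
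\begin{equation}\label{eq:profile}
I_Y(\Psi_Y(x))=\E[x/Y;Y>x]=\PP(Y>x)-\Psi_Y(x).
\end{equation}
In particular, $I_Y$ is continuous.

Write $Y\sqsubseteq Y^*$ if $I_{Y^*}\le I_Y$. For positive variables, this is the dispersive order between $\log(YU)$ and $\log(Y^*U)$. The relation is transitive and is unaffected by multiplying either side by a positive constant. It implies $a_{Y^*}\le a_Y$. Since $(\log q_Y)'=-1/I_Y$, it also implies that
\begin{equation}\label{eq:star}
q_{Y^*}/q_Y\ \text{ is non-increasing on }(0,a_Y),
\end{equation}
where $q_{Y^*}$ is extended by zero.

\begin{lemma}\label{lem:major}
Let $Y\sqsubseteq Y^*$ be scales, and let $y,y^*$ be non-increasing functions on $(0,1)$ with $y(U)\eqd Y$ and $y^*(U)\eqd Y^*$. Let $M$ be a positive scale and $z,z^*>0$. Put
\[
\xi(u)=\Psi_M\bigl(z/y(u)\bigr),\qquad \xi^*(u)=\Psi_M\bigl(z^*/y^*(u)\bigr).
\]
If $\int_0^1\xi=\int_0^1\xi^*$, then $\int_0^t\xi\le\int_0^t\xi^*$ for every $t\in(0,1)$.
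\end{lemma}

\begin{proof}
After rescaling $Y^*$, we may assume $z^*=z$. Write $\Psi,q,a$ and $\Psi^*,q^*$ for the objects attached to $Y$ and $Y^*$. Fix $t$ and define
\[
T(x)=\int_0^t\bigl(1-x/y(u)\bigr)_+\dd u,
\]
and likewise $T^*$. By Fubini's theorem, the hypothesis reads $\E\Psi(z/M)=\E\Psi^*(z/M)$, and the conclusion reads $\E T(z/M)\le\E T^*(z/M)$.

\emph{Step 1: $T$ is a concave function of $\Psi$.}
Let $k=T\circ q$ on $(0,a)$ and $k(0)=0$. Then $T=k\circ\Psi$ and $0\le k(v)\le v$. With $c_t=\int_0^t\mathrm{d}u/y(u)\in(0,\infty]$, we have $|T'|=\min(c_t,|\Psi'|)$. Hence
\[
k'(v)=\min\bigl(1,\,c_t/|\Psi'(q(v))|\bigr),
\]
which is non-increasing in $v$.

\emph{Step 2: $T^*\ge k\circ\Psi^*$.}
For $0<x\le x'$ and $y\ge0$, we have $(1-x/y)_+\le1-x/x'+(x/x')(1-x'/y)_+$. Integration gives
\begin{equation}\label{eq:tangent}
T(x)\le t-\bigl(t-\Psi(x')\bigr)\,x/x'.
\end{equation}
Equality holds for $x'=\max(x,y(t))$. Indeed, the pointwise bound is then an equality for $u\le t$, and $(1-x'/y(u))_+=0$ for $u>t$. The same facts hold for the starred functions.

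Let $v=\Psi^*(x)$, which we may assume positive. Put $x'=\max(x,y^*(t))$ and $v'=\Psi^*(x')$. Then $v'\le\min(v,t)$, and $v'>0$ because $Y^*$ has no positive atom. We use the equality case for $T^*$, then \eqref{eq:star}, then \eqref{eq:tangent}:
\[
T^*(x)=t-(t-v')\frac{q^*(v)}{q^*(v')}\ge t-(t-v')\frac{q(v)}{q(v')}\ge T(q(v))=k(v).
\]

\emph{Step 3: averaging over $M$.}
By \eqref{eq:star}, there is $v_0\in[0,a]$ with $q^*\ge q$ on $(0,v_0)$ and $q^*\le q$ on $(v_0,a)$. By Step~1, there is $\theta\in[0,1]$ with $k'\ge\theta$ on $(0,v_0)$ and $k'\le\theta$ on $(v_0,a)$. If $\Psi(x)<v<\Psi^*(x)$, then $q(v)<x<q^*(v)$, so $v\le v_0$. If $\Psi^*(x)<v<\Psi(x)$, then $q^*(v)<x<q(v)$, so $v\ge v_0$. Together with Step~2, this gives for every $x>0$
\[
T^*(x)-T(x)\ge\int_{\Psi(x)}^{\Psi^*(x)}k'(v)\dd v\ge\theta\bigl(\Psi^*(x)-\Psi(x)\bigr).
\]
Substitute $x=z/M$ and take expectations.
\end{proof}

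The passage from such integral inequalities to joint probabilities is standard for factor models; see \citet{ar}. We include the short argument.

\begin{lemma}\label{lem:transfer}
Let $Y\sqsubseteq Y^*$ be scales, $g_j=YZ_j$ and $g_j^*=Y^*Z_j$. If $z_j,z_j^*>0$ are matched for $1\le j\le m$, then
\[
\PP(|g_j|>z_j\text{ for all }j)\le\PP(|g_j^*|>z_j^*\text{ for all }j).
\]
In particular, \eqref{eq:order} holds.
\end{lemma}

\begin{proof}
A coordinate of a uniform point on the unit sphere of $\mathbb{R}^3$ is uniform on $[-1,1]$. Hence $|Z_j|\eqd MU$, where $M$ is a chi variable with three degrees of freedom. Let $\xi_j,\xi_j^*$ be the functions of Lemma~\ref{lem:major} for this $M$ and the thresholds $z_j,z_j^*$. They have equal integrals because the thresholds are matched. The two probabilities to be compared are $\int_0^1\prod_j\xi_j$ and $\int_0^1\prod_j\xi_j^*$.

A bounded, non-negative, non-increasing function $\eta$ is almost everywhere a positive mixture of indicators of intervals $(0,t)$. Lemma~\ref{lem:major} therefore gives $\int\xi_j\eta\le\int\xi_j^*\eta$. Replacing the factors one at a time proves the first claim.

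For nonzero thresholds of any sign, conditioning on $Y$ and using the symmetry of $Z_j$ gives
\begin{equation}\label{eq:abs}
4\operatorname{sign}(z_1z_2)\,\Delta(z_1,z_2)=\PP(|g_1|>|z_1|,|g_2|>|z_2|)-\PP(|g_1|>|z_1|)\,\PP(|g_2|>|z_2|).
\end{equation}
As in \citet{vag}, the right-hand side is the covariance of two non-decreasing functions of $Y$. It is therefore non-negative and equals $4|\Delta(z_1,z_2)|$. Matched thresholds have the same sign and matched absolute values, so \eqref{eq:order} follows.
\end{proof}

Part (i) of the next lemma is a form of the classical dispersivity of log-concave laws. Part (ii) needs Lemma~\ref{lem:major}, because its two hypotheses each involve a uniform factor while its conclusion has only one.

\begin{lemma}\label{lem:product}
Let $M$ be a positive scale with concave profile, and let $Y,Y^*$ be scales.
\begin{enumerate}
\item[(i)] $M\sqsubseteq MD$ for every random variable $D\ge0$ with $\PP(D>0)>0$.
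\item[(ii)] If $Y\sqsubseteq Y^*$, then $MY\sqsubseteq MY^*$.
\item[(iii)] If $Y\sqsubseteq M$ and $0<a^*\le a\le1$, then $\varepsilon_aY\sqsubseteq\varepsilon_{a^*}M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on $D$ and using \eqref{eq:profile}, we get
\begin{equation}\label{eq:mix}
\Psi_{MD}(x)=\E\,\Psi_M(x/D),\qquad I_{MD}(\Psi_{MD}(x))=\E\,I_M\bigl(\Psi_M(x/D)\bigr).
\end{equation}
Jensen's inequality gives (i).

For (ii), it is enough to consider $0<v<a_{Y^*}$. Choose $z,z^*$ with $\Psi_{MY}(z)=\Psi_{MY^*}(z^*)=v$. The non-increasing functions $\xi,\xi^*$ of Lemma~\ref{lem:major} both have integral $v$, and for every real $c$,
\[
\int_0^1(\xi-c)_+=\sup_{t}\int_0^t(\xi-c)\le\int_0^1(\xi^*-c)_+.
\]
So $\xi(U)$ precedes $\xi^*(U)$ in the convex order. By concavity and \eqref{eq:mix},
$I_{MY^*}(v)=\int_0^1 I_M(\xi^*)\le\int_0^1 I_M(\xi)=I_{MY}(v)$.

For (iii), part (i) gives $Y\sqsubseteq\varepsilon_{a^*/a}M$. Multiplying both sides by $\varepsilon_a$ preserves the relation, because $I_{\varepsilon_aX}(av)=aI_X(v)$ for every scale $X$.
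\end{proof}

\subsection{The norm of a ReLU layer}

Let $f_n$ be the density of $R_n$ and $S_n(x)=\PP(R_n>x)$.

\begin{lemma}\label{lem:roots}
There are positive numbers $c_n$ and $\lambda_{n,i}$ such that
$f_n(r)=c_ne^{-r^2}\prod_{i=1}^{n-1}(r+\lambda_{n,i})$ for $r\ge0$. Moreover,
\begin{equation}\label{eq:ratio}
\frac{f_n(r)}{f_{n+1}(r)}=\frac{\omega_n}{n}\sum_{i=1}^n\frac{\lambda_{n+1,i}}{r+\lambda_{n+1,i}},\qquad\text{where }\ \omega_n=\frac{n\,(2^{n+1}-1)}{(n+1)(2^n-1)}\le2.
\end{equation}
\end{lemma}

\begin{proof}
Given $K_n=k$, the density of $R_n$ is $2r^{k-1}e^{-r^2}/\Gamma(k/2)$. Summing over $k=j+1$ gives
\[
f_n(r)=\frac{n}{2^n-1}\,e^{-r^2}P_n(r),\qquad P_n(r)=\sum_{j=0}^{n-1}\binom{n-1}{j}\frac{r^j}{\Gamma((j+3)/2)}.
\]
We use a theorem of Laguerre \citep[Chapter~8]{titchmarsh}. Let $G$ be a real entire function of genus at most one whose zeros are all real and negative. If a real polynomial $\sum a_jr^j$ has only real zeros, then so does $\sum a_jG(j)r^j$. Applied to $(1+r)^{n-1}$ and $G(z)=1/\Gamma((z+3)/2)$, this shows that the zeros of $P_n$ are real. They are negative because the coefficients are positive.

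Comparing coefficients gives $P_n=P_{n+1}-rP_{n+1}'/n$, and dividing by $P_{n+1}$ gives \eqref{eq:ratio}. The bound $\omega_n\le2$ is equivalent to $n+2\le2^{n+1}$.
\end{proof}

\begin{lemma}\label{lem:concave}
For every architecture $\bH$, the profile of $M_{\bH}$ is concave.
\end{lemma}

\begin{proof}
Let $M=M_{\bH}$ and $N(s)=\E[1/M;M>e^s]$. Then $I_M(\Psi_M(e^s))=e^sN(s)=-\frac{\mathrm{d}}{\mathrm{d}s}\Psi_M(e^s)$, so
\[
I_M'(\Psi_M(e^s))=-1-(\log N)'(s).
\]
Since $\Psi_M$ is decreasing, it suffices to show that $N$ is log-concave. Consider the measures
$\nu_n(\mathrm{d}s)=e^{-s}\,\PP(\log R_n\in\mathrm{d}s)=f_n(e^s)\dd s$.
The function $N(s)$ is the mass of $(s,\infty)$ under $\nu_{H_1}*\dots*\nu_{H_L}$.

We first treat one layer. Put $\psi(s)=\log f_n(e^s)$ and $r=e^s$. By Lemma~\ref{lem:roots},
\[
\psi'=\sum_i\frac{r}{r+\lambda_{n,i}}-2r^2,\qquad
\psi''=\sum_i\frac{r\lambda_{n,i}}{(r+\lambda_{n,i})^2}-4r^2\le\psi'.
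\]
As $\psi'/r$ decreases to $-\infty$, there is $s_0\in[-\infty,\infty)$ such that $\psi'>0$ before $s_0$ and $\psi''\le\psi'<0$ after $s_0$. Before $s_0$, the hazard rate $e^{\psi(s)}/\nu_n(s,\infty)$ increases, because its numerator increases and its denominator decreases. After $s_0$, its reciprocal $\int_0^\infty e^{\psi(s+t)-\psi(s)}\dd t$ decreases, by concavity of $\psi$. Hence $s\mapsto\nu_n(s,\infty)$ is log-concave.

The measure $\nu_n$ is infinite, so we truncate it. Its restriction to $[-j,\infty)$ is finite and has the log-concave tail $\min\{\nu_n(s,\infty),\nu_n(-j,\infty)\}$. By \citet{bmp}, a convolution of probability laws on $[0,\infty)$ with log-concave survival functions has a log-concave survival function. After translation and normalization, this applies to the truncated measures. As $j\to\infty$, the tails of their convolutions increase to $N(s)\le e^{-s}$, so $N$ is log-concave.
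\end{proof}

A gamma variable is distributed as a gamma variable of larger shape times an independent beta variable. The binomial mixtures $R_n$ have a similar factorization.

\begin{lemma}\label{lem:factor}
For every $n\ge1$, there is a random variable $B_n$ with values in $(0,1)$ and a non-decreasing density on that interval, such that $R_n\eqd R_{n+1}B_n$.
\end{lemma}

\begin{proof}
For $s>0$, let $J_n(s)=(2^n-1)\,\E R_n^{s-1}$. We first derive a recurrence. Assume $s<3$ and put $\zeta=(s-1)/2\in(-\frac12,1)$. With $y=(1+\lambda)^{-1/2}$, we have $(2^n-1)\,\E e^{-\lambda R_n^2}=(1+y)^n-1$. The identity $x^\zeta=\Gamma(1-\zeta)^{-1}\int_0^\infty\lambda^{-\zeta}xe^{-\lambda x}\dd\lambda$ then gives
\[
J_n(s)=\frac{n}{\Gamma(1-\zeta)}\int_0^1(1+y)^{n-1}w(y)\dd y,\qquad w(y)=\Bigl(\frac{y^2}{1-y^2}\Bigr)^{\zeta}.
\]
The function $y(1-y)(1+y)^nw(y)$ vanishes at $0$ and $1$, and its derivative is
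\[
(1+y)^{n-1}w(y)\bigl[-(n+2)(1+y)^2+3(n+1)(1+y)-2n+2\zeta\bigr].
\]
Integrating, we obtain $J_{n+2}=3J_{n+1}-(2-(s-1)/n)J_n$. This extends to all $s>0$ by analyticity. The ratios $F_n=J_{n+1}/J_n$ thus satisfy
\begin{equation}\label{eq:rec}
F_{n+1}(s)=\Bigl(3-\frac{2+1/n}{F_n(s)}\Bigr)+\frac{s}{nF_n(s)},\qquad
F_1(s)=2+\frac{\sqrt\pi\,\Gamma((s+1)/2)}{\Gamma(s/2)}.
\end{equation}

A function $F:(0,\infty)\to(0,\infty)$ is a \emph{complete Bernstein function} if it extends analytically to $\mathbb{C}\setminus(-\infty,0]$ with $\operatorname{Im}F\ge0$ on the upper half-plane. We use the following facts \citep[Chapters~6 and~7]{ssv}. These functions are non-decreasing and form a convex cone. If $F$ is one of them, so is $s/F(s)$. Finally, $F$ is one of them if and only if
\begin{equation}\label{eq:stieltjes}
\frac1{F(s)}=c+\int_{[0,\infty)}\frac{\mu(\mathrm{d}t)}{s+t}
\end{equation}
for some $c\ge0$ and some positive measure $\mu$.

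We claim that $F_n$ is a complete Bernstein function, that $F_n(0+)=1+1/n$, and that $F_n(s)/\sqrt s$ has a finite positive limit at infinity. For $n=1$, the limits follow from the explicit formula, and
\[
\frac{\pi}{F_1(s)-2}=\int_0^1u^{s/2-1}(1-u)^{-1/2}\dd u=\sum_{j\ge0}\binom{2j}{j}\frac{2\cdot4^{-j}}{s+2j}
\]
has the form \eqref{eq:stieltjes}. Assume the claim for $n$. The bracket in \eqref{eq:rec} is non-decreasing and tends to $1+1/(n+1)$ at zero, so it is positive. It has non-negative imaginary part on the upper half-plane, by \eqref{eq:stieltjes} for $F_n$. Both terms of $F_{n+1}$ are therefore complete Bernstein functions. The two limits for $F_{n+1}$ follow from \eqref{eq:rec}, and the claim is proved.

Since $F_n(s)\to\infty$, its representation \eqref{eq:stieltjes} has $c=0$. Consequently,
\[
\frac{\E R_n^{s-1}}{\E R_{n+1}^{s-1}}=\frac{2^{n+1}-1}{(2^n-1)F_n(s)}=\int_0^1b^{s-1}\beta_n(b)\dd b,\qquad
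\beta_n(b)=\frac{2^{n+1}-1}{2^n-1}\int b^t\mu(\mathrm{d}t).
\]
The function $\beta_n$ is non-negative and non-decreasing, and setting $s=1$ shows that it is a probability density. Uniqueness of Mellin transforms concludes the proof.
\end{proof}

\begin{lemma}\label{lem:BR}
For every $n\ge1$, we have $S_n\ge S_{n+1}^2$ and $B_n\sqsubseteq R_{n+1}$.
\end{lemma}

\begin{proof}
Write $R=R_{n+1}$, $B=B_n$ and $\omega=f_n/f_{n+1}$. By \eqref{eq:ratio}, the function $\omega$ is decreasing and $\omega(0)\le2$. It is log-convex as a sum of log-convex functions, so $\omega(x+r)\ge\omega(x)\omega(r)/\omega(0)$ for $x,r\ge0$. The density $f_{n+1}$ is log-concave on $[0,\infty)$ by Lemma~\ref{lem:roots}. Hence the law of $R-x$ given $R>x$ is stochastically smaller than the law of $R$. As $\E\,\omega(R)=1$, we get
\[
\frac{S_n(x)}{S_{n+1}(x)}=\E[\omega(R)\mid R>x]\ge\frac{\omega(x)}{2}\,\E[\omega(R-x)\mid R>x]\ge\frac{\omega(x)}2.
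\]
This says that $f_n/S_n\le2f_{n+1}/S_{n+1}$. Integrating from zero gives $S_n\ge S_{n+1}^2$.

Now fix $v\in(0,1)$, and choose $x>0$ and $b\in(0,1)$ with $\Psi_R(x)=\Psi_B(b)=v$. Let $S_B$ be the survival function of $B$, and put $\alpha=S_{n+1}(x)$ and $\beta=S_B(b)$. By \eqref{eq:profile}, $I_R(v)=\alpha-v$ and $I_B(v)=\beta-v$, so we must show that $\alpha\le\beta$.

The function $S_B$ is concave on $[0,1]$ by Lemma~\ref{lem:factor}, and $\E[x/R\mid R>x]=1-v/\alpha$. Jensen's inequality gives
\[
\alpha^2\le S_n(x)=\PP(RB>x)=\alpha\,\E[S_B(x/R)\mid R>x]\le\alpha\,S_B(1-v/\alpha).
\]
On the other hand, $B\le1$ implies $v=\E(1-b/B)_+\le(1-b)\beta$, that is, $b\le1-v/\beta$. If we had $\beta<\alpha$, then $b\le1-v/\alpha$, and so $\beta=S_B(b)\ge S_B(1-v/\alpha)\ge\alpha$. This is a contradiction.
\end{proof}

\subsection{Main theorems}

By \eqref{eq:rep} and Lemmas~\ref{lem:transfer}, \ref{lem:product}(iii) and~\ref{lem:concave},
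\begin{equation}\label{eq:reduce}
M_{\bH}\sqsubseteq M_{\bH^*}\quad\Longrightarrow\quad\bH\preceq_+\bH^*,\ \text{ and also }\ \bH\preceq\bH^*\ \text{ if }p\le p^*.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Inserting a layer of width $n$ multiplies $M_{\bH}$ by $R_n$. Reducing a width from $n+1$ to $n$ multiplies it, in distribution, by $B_n$. Hence $M_{\bH}\sqsubseteq M_{\bH^*}$, by Lemmas~\ref{lem:product}(i) and~\ref{lem:concave}. Both operations increase $p$, so \eqref{eq:reduce} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Call the replacement in the statement a \emph{splitting}. Let $M$ be the product obtained from $M_{\bH}$ by changing the relevant factor $R_n$ to $R_{n+1}$. It has a concave profile by Lemma~\ref{lem:concave}. Lemmas~\ref{lem:factor}, \ref{lem:BR} and~\ref{lem:product}(ii) give
\begin{equation}\label{eq:split}
M_{\bH}\eqd MB_n\sqsubseteq MR_{n+1}\eqd M_{\bH^*}.
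\end{equation}
The first claim follows from \eqref{eq:reduce}. Repeated splittings turn $[L,H]$ into $[2^dL,H+d]$, and inserting layers then covers every $L^*\ge2^dL$.

For optimality, consider $[L,H]$ conditioned to be alive, with $L$ fixed and $H\to\infty$. Normalize the units as $g=YZ$ and $\tilde g=Y\tilde Z$, where $Y$ is a product of $L$ copies of $\rho=2R_H/\sqrt H$. We claim that if $4^Hz$ stays in a compact subset of $(0,\infty)$, then
\begin{equation}\label{eq:small}
\PP(|g|\le z)\sim\sqrt{2/\pi}\;z,\qquad \PP(|g|\le z,|\tilde g|\le z)\sim c_0\,LH^{3/2}2^{-H}z,
\end{equation}
where $c_0>0$ is an absolute constant.

Let $\gamma(x)=\PP(|Z|\le x)$, so that $\gamma(x)\le\min(1,x)\le x^{3/4}$. The probabilities in \eqref{eq:small} are $\E\gamma(z/Y)$ and $\E\gamma(z/Y)^2$. Let $N$ be the number of layers with exactly one active unit. Each layer has this property with probability $\PP(K_H=1)=H/(2^H-1)$.

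Given $K_H\ge2$, we have $\rho\to1$ in probability and $\E\rho^{-3/2}=O(1)$. The moment bound follows from $\Gamma(k/2-3/4)/\Gamma(k/2)=O(k^{-3/4})$ for $k\ge2$, and $\E K_H^{-3/4}=O(H^{-3/4})$. By uniform integrability,
\[
\E[\gamma(z/Y);N=0]\sim\sqrt{2/\pi}\;z,\qquad\text{while}\qquad \E[\gamma(z/Y)^2;N=0]=O(z^{3/2})=O(2^{-H}z).
\]
Given $K_H=1$, we have $\E\rho^{-3/4}=O(H^{3/8})$. So for $1\le j\le L$,
\[
\E[\gamma(z/Y);N=j]=O\bigl(z^{3/4}(H^{11/8}2^{-H})^j\bigr).
\]
Since $z^{-1/4}=O(2^{H/2})$, this is $o(z)$ for $j=1$ and $o(2^{-H}z)$ for $j\ge2$.

It remains to find the contribution of $N=1$ to the joint probability. Let
\[
\kappa(x)=\E\gamma(x/R_1)^2=x\int_0^\infty\gamma(1/r)^2f_1(xr)\dd r.
\]
As $x\downarrow0$, the ratio $\kappa(x)/x$ increases to $c_1=f_1(0)\int_0^\infty\gamma(1/r)^2\dd r\in(0,\infty)$. Given $N=1$, we have $Y\eqd2R_1Y_0/\sqrt H$, where $Y_0\to1$ in probability and $\E Y_0^{-3/2}=O(1)$. Therefore
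\[
\E[\gamma(z/Y)^2;N=1]=\PP(N=1)\,\E\,\kappa\Bigl(\frac{z\sqrt H}{2Y_0}\Bigr)\sim LH2^{-H}\cdot\frac{c_1z\sqrt H}{2}.
\]
This proves \eqref{eq:small}.

Now choose $z$ and $z^*$ so that $\PP(|g|\le z)=\PP(|g^*|\le z^*)=4^{-H}$, where $\bH^*=[L^*,H+d]$. By the first part of \eqref{eq:small} and monotonicity, both thresholds are equivalent to $\sqrt{\pi/2}\,4^{-H}$. By the second part, the ratio of the starred joint probability to the unstarred one tends to $2^{-d}L^*/L$. The right-hand side of \eqref{eq:abs} is unchanged when both events are replaced by their complements. So \eqref{eq:order} fails for large $H$ whenever $L^*<2^dL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Necessity of $p\le p^*$.}
Suppose $p>p^*$ and let $z\downarrow0$. Both $\PP(|g|>z)$ and $\PP(|g|>z,|\tilde g|>z)$ tend to $1-p$. The matched threshold tends to the number $z_0>0$ defined by $\PP(|g^*|>z_0)=1-p$. Since $\PP(|g^*|>z_0,|\tilde g^*|>z_0)<1-p$, Equation~\eqref{eq:abs} shows that \eqref{eq:order} fails for small $z$.

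\emph{Necessity of $L\le L^*$.}
We use a tail computation of the kind found in \citet{vvma} and \citet{hashorva}. Let $X_0,\dots,X_L\ge0$ be independent, with $-\log\PP(X_i>x)\sim c_ix^2$ and $c_i>0$. Put $t=(z^2\prod_ic_i)^{1/(L+1)}$. The inequality between arithmetic and geometric means gives
\[
\Bigl\{\min_ic_iX_i^2>t\Bigr\}\subset\Bigl\{\prod_iX_i>z\Bigr\}\subset\Bigl\{\sum_ic_iX_i^2>(L+1)t\Bigr\}.
\]
Use independence on the left, and Chernoff's bound with any exponent below one on the right. This gives $-\log\PP(\prod_iX_i>z)\sim(L+1)t$ as $z\to\infty$.

Apply this to \eqref{eq:rep} with $X_\ell=R_{H_\ell}$, first with $X_0=|Z_1|$ and then with $X_0=\min(|Z_1|,|Z_2|)$. The second choice doubles $c_0$, and the Bernoulli factor does not affect the asymptotics. Hence, as $v=\PP(|g|>z)\to0$,
\[
\log\PP(|g|>z,|\tilde g|>z)\sim2^{1/(L+1)}\log v.
\]
If $L>L^*$, the unstarred joint probability is the larger one for small $v$, and \eqref{eq:order} fails.

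\emph{Sufficiency.}
Assume $L\le L^*$ and $p\le p^*$. If $\max\bH^*\le\min\bH$, then Theorem~\ref{thm:mono} applies. Suppose instead that $\max\bH\le\min\bH^*$. The function $\chi(x)=-x^{-1}\log(1-x)$ is strictly increasing on $(0,1)$. With $x_0=2^{-\max\bH}$, Equation~\eqref{eq:p} gives
\[
\chi(x_0)\sum_\ell2^{-H_\ell}\le-\log(1-p)\le-\log(1-p^*)\le\chi(x_0)\sum_\ell2^{-H^*_\ell}.
\]
We now argue as in the proof of Kraft's inequality for prefix codes. Let $A,A^*$ be finite multisets of widths, such that no element of $A$ exceeds an element of $A^*$ and $\sum_{n\in A}2^{-n}\le\sum_{n\in A^*}2^{-n}$. We claim that splittings can turn $A$ into a sub-multiset of $A^*$. This is trivial if $A$ is empty. Otherwise $A^*$ is not empty, and we split until all elements of $A$ equal $\min A^*$, which leaves the sum unchanged. Setting aside one such element from each multiset preserves the hypotheses. The claim follows by induction on the size of $A^*$.

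Thus, up to the order of the layers, $\bH^*$ is obtained from $\bH$ by splittings followed by insertions. By \eqref{eq:split} and Lemma~\ref{lem:product}(i), we have $M_{\bH}\sqsubseteq M_{\bH^*}$. Since $p\le p^*$, implication \eqref{eq:reduce} gives $\bH\preceq\bH^*$.
\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The displayed condition is equivalent to $p\le p^*$. Its right-hand side equals $2^{H^*-H}\chi(2^{-H})/\chi(2^{-H^*})$, which exceeds $2^{H^*-H}$. So the condition implies $L\le L^*$, and Theorem~\ref{thm:class} gives the equivalence. If $L^*/L=H^*/H>1$, then $L^*/L\le2^{H^*-H}$, which rules out $[L,H]\preceq[L^*,H^*]$. The reverse relation is ruled out by $L^*>L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tau}]
Given that the network is alive, the magnitudes have continuous distributions. By \eqref{eq:abs}, the relation $\preceq_+$ is the pointwise order of their copulas. Kendall's tau and Spearman's rho are non-decreasing for this order \citep[Chapter~5]{nelsen}. Theorems~\ref{thm:mono} and~\ref{thm:split} give the result.
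\end{proof}

\end{document}
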